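# A Short Proof of the Regret Bounds for Policy Learning with Asymmetric Counterfactual Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Michael, Imai and Jiang (2024) showed that minimax policies for asymmetric counterfactual utilities can be learned through intermediate classification problems, with an excess loss controlled by the regrets of the classifiers. We give a short proof of their identification theorem and of both their finite sample bounds. The main observation is that their estimator implicitly sorts two of the classifiers, and sorting cannot increase total regret. One algebraic identity then accounts for every classification error under all three comparison policies, and a single concentration inequality finishes the proof. For the oracle comparison, the argument also lowers the coefficient on the regrets of the two intermediate policies from two to one, which is optimal.

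## 1 Introduction

Suppose that half of all patients survive with a drug and half survive without it. The drug may do nothing, or it may kill everyone who would have lived and save everyone who would have died. A trial cannot tell these possibilities apart, yet they differ greatly to a physician who weighs harm more heavily than benefit.

Ben-Michael, Imai and Jiang (2024), hereafter BIJ, handle this ambiguity by minimizing the worst-case expected utility loss relative to never treating, always treating, or an oracle. Their Theorem 3.1 expresses this loss through observable quantities and up to four classifiers. Their Theorems 4.1 and 4.2 bound the excess loss of the policy learned with estimated classifiers. (Numbering follows the arXiv version.)

In this paper, we prove all three theorems together, for the same estimator, with arbitrary classifiers and no margin condition. The original proof treats the constant and oracle comparisons separately. It analyzes the classifiers' mistakes case by case, and controls their sample averages by three applications of Hoeffding's inequality in addition to a uniform deviation bound (BIJ Lemmas J.1–J.3). Here the case analysis is replaced by the identity (9) and the sorting inequality (10). Classification errors are measured only in the population, so the Hoeffding steps and union bounds disappear. The classifier formulas of the identification theorem are the zero-error case of the same identity.

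**Related literature.** Most ingredients are known. The population formula for worst-case regret belongs to the theory of treatment choice under ambiguity (Manski, 2007; Pu and Zhang, 2021). The oracle case of our Eqn (7) appears in D'Adamo (2023, Proposition 2) and, for ordinal outcomes, in Zhang, Luo and He (2026, Proposition 1). Kallus (2022) writes bounds on the probability of harm through hinge functions, and Semenova (2023) treats the choice of the binding bound as a classification problem.

The statistical step is the usual argument for empirical welfare maximization (Kitagawa and Tetenov, 2018; Athey and Wager, 2021) with doubly robust scores (Robins, Rotnitzky and Zhao, 1994). As in Foster and Syrgkanis (2023), nuisance error is handled in the population.

D'Adamo (2023), Ben-Michael (2025), Huang and Jiang (2026), and Zhang, Luo and He (2026) give guarantees in related partially identified problems. They analyze plug-in or smoothed estimators using margin conditions. We know of no proof other than BIJ's of the bounds for arbitrary classifiers. Our contribution is the treatment of the nested classifiers in Theorem 3.1(b), together with the shorter proof and optimal coefficient that result.

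**Paper outline.** Section 2 fixes notation. Section 3 states the population result and Section 4 the finite sample result. Section 5 discusses the argument. Appendix A gives three examples, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Notation and assumptions

We observe $n$ independent copies of $(X,D,Y)$, where $X$ denotes covariates, $D\in\{0,1\}$ is the treatment, and $Y=Y(D)$ for binary potential outcomes $Y(0),Y(1)$. Policies and classifiers are measurable $\{0,1\}$-valued functions of $X$. We usually suppress the argument $X$, and we take suprema over policies to be measurable.

**Assumption 1 (Ignorability and overlap).** The pair $(Y(1),Y(0))$ is independent of $D$ given $X$. For some $\eta>0$, the propensity score $d(x)=\Pr(D=1\mid X=x)$ lies in $(\eta,1-\eta)$ for all $x$.

Write
$$m_w=\mathbb E[Y(w)\mid X],\qquad \tau=m_1-m_0,\qquad \sigma=m_1+m_0-1,$$
and let $\gamma_1=D/d$ and $\gamma_0=(1-D)/(1-d)$. With $z^+=\max(z,0)$, the regret of a guess $a\in\{0,1\}$ at the sign of $z$ is
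$$r(a,z)=z^+-az=|z|\,\mathbf 1\big\{a\ne\mathbf 1\{z\ge0\}\big\}\ \ge 0. \tag{1}$$
This is the classical formula for excess classification risk (Devroye, Györfi and Lugosi, 1996, Chapter 2). It says that replacing $z^+$ by $az$ creates an error exactly equal to the regret of $a$.

### 2.2 Asymmetric counterfactual utilities

Treatment costs $c\ge0$. It gains $u_g>0$ if $(Y(1),Y(0))=(1,0)$ and loses $u_l>0$ if $(Y(1),Y(0))=(0,1)$. Put $\Delta=u_g-u_l$ and $e_{jk}=\Pr(Y(1)=j,Y(0)=k\mid X)$. The conditional expected gain from treating is
$$b=u_ge_{10}-u_le_{01}-c=u_gm_1-u_lm_0-c-\Delta e_{11}.$$

The expected utility loss of a policy $\pi$ relative to $\varpi$ is $\mathbb E[(\varpi-\pi)b]$. The comparison policy $\varpi$ is never-treat $\pi^{\mathbf 0}=0$, always-treat $\pi^{\mathbf 1}=1$, or the oracle $\pi^o=\mathbf 1\{b\ge0\}$. The loss therefore equals
$$\mathbb E[\phi(b)-\pi b],\qquad\text{with }\ \phi(z)=0,\ \ z,\ \ z^+\ \text{ respectively}. \tag{2}$$

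## 3 Policy learning in the population

### 3.1 Partial identification

Given $m_0$ and $m_1$, the four probabilities $e_{jk}$ are $e_{11}$, $m_1-e_{11}$, $m_0-e_{11}$ and $e_{11}-\sigma$. They are nonnegative exactly when the Fréchet bounds $\sigma^+\le e_{11}\le m_1-\tau^+$ hold. Hence $b$ ranges over the interval $[L,U]$ with endpoints
$$B_+=u_gm_1-u_lm_0-c-\Delta\sigma^+,\qquad B_\tau=u_l\tau-c+\Delta\tau^+. \tag{3}$$
Here $(L,U)=(B_\tau,B_+)$ if $\Delta\ge0$, and $(L,U)=(B_+,B_\tau)$ otherwise.

The worst-case loss $R_{\sup}(\pi,\varpi)$ is the maximum of (2) over measurable $b$ with $L\le b\le U$. Let $\pi^*_0$ and $\pi^*_1$ be unconstrained minimizers of $R_{\sup}(\cdot,\pi^{\mathbf 0})$ and $R_{\sup}(\cdot,\pi^{\mathbf 1})$.

### 3.2 Worst-case loss in terms of classifiers

Take any classifiers $\hat\delta_+,\hat\delta_\tau,\hat\pi_0,\hat\pi_1$. Their targets are $\delta_+=\mathbf 1\{\sigma\ge0\}$, $\delta_\tau=\mathbf 1\{\tau\ge0\}$, $\pi_0^*$ and $\pi_1^*$, and their regrets are
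$$R_+=\mathbb E\,r(\hat\delta_+,\sigma),\qquad R_\tau=\mathbb E\,r(\hat\delta_\tau,\tau),$$
$$R_0=R_{\sup}(\hat\pi_0,\pi^{\mathbf 0})-R_{\sup}(\pi_0^*,\pi^{\mathbf 0}),\qquad R_1=R_{\sup}(\hat\pi_1,\pi^{\mathbf 1})-R_{\sup}(\pi_1^*,\pi^{\mathbf 1}).$$

In (3), replace $\sigma^+$ by $\hat\delta_+\sigma$ and $\tau^+$ by $\hat\delta_\tau\tau$. This gives affine forms in the true $(m_1,m_0)$:
$$\begin{aligned}
\tilde B_+&=(u_g-\Delta\hat\delta_+)m_1-(u_l+\Delta\hat\delta_+)m_0+(\Delta\hat\delta_+-c),\\
\tilde B_\tau&=(u_l+\Delta\hat\delta_\tau)m_1-(u_l+\Delta\hat\delta_\tau)m_0-c.
\end{aligned} \tag{4}$$
Label them $\tilde L,\tilde U$ according to the sign of $\Delta$, as before. Define the weights $\hat c_1,\hat c_0,\hat c_*$ by collecting coefficients in
$$\tilde Q=p\,\tilde U+(1-q)\tilde L=\hat c_1m_1+\hat c_0m_0+\hat c_*, \tag{5}$$
where $p$ and $q$ are given in Table 1.

| $\varpi$ | $\phi(z)$ | $p$ | $q$ | $\rho$ if $\Delta\ge0$ | $\rho$ if $\Delta<0$ |
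|---|---|---|---|---|---|
| $\pi^{\mathbf 0}$ | $0$ | $0$ | $0$ | $\lvert\Delta\rvert R_\tau$ | $\lvert\Delta\rvert R_+$ |
| $\pi^{\mathbf 1}$ | $z$ | $1$ | $1$ | $\lvert\Delta\rvert R_+$ | $\lvert\Delta\rvert R_\tau$ |
| $\pi^o$ | $z^+$ | $\max(\hat\pi_0,\hat\pi_1)$ | $\min(\hat\pi_0,\hat\pi_1)$ | $R_0+R_1+\lvert\Delta\rvert(R_++R_\tau)$ | the same |

*Table 1: The three comparisons and the total classifier regret $\rho$ for each.*

These are exactly the weights in BIJ's Appendix H, with the given classifiers plugged in. For the oracle, BIJ write them as the coefficients of
$$\hat\pi_0\tilde U+(1-\hat\pi_1)\tilde L+(1-\hat\pi_0)\hat\pi_1(\tilde U+\tilde L). \tag{6}$$
In (6), $\tilde U$ is multiplied by $\hat\pi_0+\hat\pi_1-\hat\pi_0\hat\pi_1=p$ and $\tilde L$ by $1-\hat\pi_0\hat\pi_1=1-q$. Thus their formula sorts the two estimated policies.

**Theorem 3.1 (Worst-case loss and classifier error).** Fix any of the three comparisons, and put $Q=L+\phi(U)-\phi(L)$ and $C=\mathbb E\,\phi(U)$.

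(a) Every policy $\pi$ satisfies
$$R_{\sup}(\pi,\varpi)=C-\mathbb E[\pi Q]. \tag{7}$$

(b) For any four classifiers, $\mathbb E|Q-\tilde Q|\le\rho$.

(c) Let $c_1,c_0,c_*$ be the weights built from $\delta_+,\delta_\tau,\pi_0^*,\pi_1^*$. For any scores $\Gamma_w$ with $\mathbb E[\Gamma_w\mid X]=m_w$,
$$R_{\sup}(\pi,\varpi)=C-\mathbb E[\pi(c_1m_1+c_0m_0+c_*)]=C-\mathbb E[\pi(c_1\Gamma_1+c_0\Gamma_0+c_*)].$$

Part (c) is BIJ's Theorem 3.1, including its explicit formulas. Under Assumption 1 it applies to the weighting score $\gamma_wY$ and to the doubly robust score $m_w+\gamma_w(Y-m_w)$. Part (b) says that the representation remains accurate when the classifiers are imperfect.

## 4 Learning a policy from data

### 4.1 Estimation algorithm

Let $\hat m_w$ and $\hat d$ be estimates, and let $\hat\gamma_w$ be $\gamma_w$ with $\hat d$ in place of $d$.

**Assumption 2 (Nuisance estimates).** The estimates and the four classifiers come from an independent sample. Moreover, $|\hat m_w-m_w|\le1$ and $\eta\le\hat d\le1-\eta$.

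We condition on that sample throughout. BIJ do not list the two range conditions in their theorems, but use both in the proof of their Lemma J.1. Without any range condition the theorems are false (Example A.1).

Form the scores
$$\hat\Gamma_w=\hat m_w+\hat\gamma_w(Y-\hat m_w),\qquad S=\hat c_1\hat\Gamma_1+\hat c_0\hat\Gamma_0+\hat c_*.$$
Write $P_n$ for the sample average and $P$ for the expectation over a new observation. Given a policy class $\Pi$, BIJ's estimator and its population target are
$$\hat\pi\in\arg\max_{\pi\in\Pi}P_n(\pi S),\qquad \pi^*\in\arg\min_{\pi\in\Pi}R_{\sup}(\pi,\varpi).$$

### 4.2 Excess worst-case expected utility loss

Let $\mathcal R_n(\Pi)=\mathbb E\sup_{\pi\in\Pi}|n^{-1}\sum_i\varepsilon_i\pi(X_i)|$ be the Rademacher complexity, where the $\varepsilon_i$ are independent uniform signs. For $t\ge0$, put
$$A=\frac{6+\eta}{\eta}\Big(2\mathcal R_n(\Pi)+\frac t{\sqrt n}\Big)+\sum_{w=0}^1\|\hat\gamma_w-\gamma_w\|_2\,\|\hat m_w-m_w\|_2,$$
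where the norms are those of $L^2(P)$.

**Theorem 4.1 (Excess worst-case loss).** Let $K=2\{\max(u_g,u_l)+c\}$. Under Assumptions 1 and 2, for each of the three comparisons and either sign of $\Delta$,
$$R_{\sup}(\hat\pi,\varpi)-R_{\sup}(\pi^*,\varpi)\le KA+\rho \tag{8}$$
with probability at least $1-e^{-t^2/2}$.

This implies both finite sample theorems of BIJ, which assert the following larger bounds with probability $1-2e^{-t^2/2}$. We take their unspecified utility-dependent constant to be $K$.

- Their Theorem 4.1 covers $\pi^{\mathbf 1}$ with $\Delta\ge0$ and $\pi^{\mathbf 0}$ with $\Delta<0$, where $\rho=|\Delta|R_+$. Its bound is
$$2KA+|\Delta|\{R_++t/(2\sqrt n)\}.$$
- Their Theorem 4.2 covers the oracle. Its bound is
$$KA'+2R_0+2R_1+|\Delta|\{R_++R_\tau+t/(2\sqrt n)\},$$
where $A'\ge A$ uses the norm of the whole pair $\hat\gamma-\gamma$ in place of the norm of each component.

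BIJ print $u_g-u_l$ where we have written $|\Delta|$, and give their proofs for $\Delta\ge0$. When $\Delta<0$ the absolute value is needed (Example A.2). The coefficient one on $R_0$ and $R_1$ in (8) cannot be lowered (Example A.3).

## 5 Discussion

The oracle objective contains four positive parts: $\sigma^+$, $\tau^+$, $L^+$ and $U^+$. Each classifier linearizes one of them, at a price given by (1). The errors add because the outer linearizations multiply the inner errors only by zero or one. The two outer classifiers interact only through sorting, which helps because $L\le U$.

The proof of Theorem 3.1(b) uses the Fréchet bounds only to evaluate $\mathbb E|L-\tilde L|$ and $\mathbb E|U-\tilde U|$. It therefore applies to any pointwise interval for the gain from treatment, with these two errors in place of the terms involving $\Delta$.

## Appendix A: Additional results

These examples support the remarks in Section 4 and are not used in the proofs. Each has no covariates and $d=1/2$. We fix $t=2$ and let $n\to\infty$.

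**Example A.1 (A range condition is needed).** Let $\Pi=\{0,1\}$, $u_g=u_l=1$, $c=0$, $m_1=1/2$ and $m_0=0$. Use the true classifiers, $\hat m=m$, and $\hat d=1/(2n)$. Then $P_nS=1/2+\sum_iD_i(2Y_i-1)$, which is negative with probability tending to $1/2>2e^{-2}$. On that event the excess loss is $1/2$, whereas all the bounds above tend to zero.

**Example A.2 (The absolute value is needed).** Let $\Delta<0$, let $\Pi$ contain one policy, and take $\hat m=m$, $\hat d=d$ and $R_+>0$. The excess loss is zero. The bound of BIJ's Theorem 4.1, read with $\Delta$ in place of $|\Delta|$, tends to $\Delta R_+<0$.

**Example A.3 (The coefficient one is optimal).** Consider the oracle comparison with $\Pi=\{0,1\}$, $u_g=2$, $u_l=1$, $m_0=m_1=1/2$ and $0<c<1/2$. Take $\hat m=m$ and $\hat d=d$. Then $A\to0$, $R_+=R_\tau=0$, and
$$L=\tilde L=-c,\qquad U=\tilde U=\tfrac12-c,\qquad Q=\tfrac12-2c.$$
By the law of large numbers, $P_nS\to\tilde Q$.

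- If $\hat\pi_0=\hat\pi_1=0$ and $c<1/4$, then $\tilde Q=L<0$, so eventually $\hat\pi=0$. The excess loss is $1/2-2c$, while $\rho=R_1=1/2-c$. Their ratio tends to one as $c\to0$.
- If $\hat\pi_0=\hat\pi_1=1$ and $c>1/4$, then $\tilde Q=U>0$, so eventually $\hat\pi=1$. The excess loss is $2c-1/2$, while $\rho=R_0=c$. Their ratio tends to one as $c\to1/2$.

## Appendix B: Proofs and derivations

### B.1 Main results

**Proof of Theorem 3.1.** (a) Both $\phi(z)$ and $z-\phi(z)$ are nondecreasing. So (2) is maximized by taking $b=U$ where $\pi=0$ and $b=L$ where $\pi=1$. The integrand is then $\phi(U)-\pi Q$.

(b) The definitions of $Q$ and $\tilde Q$ give
$$Q-\tilde Q=\{\phi(U)-pU\}-\{\phi(L)-qL\}+p(U-\tilde U)+(1-q)(L-\tilde L). \tag{9}$$
By (1), we have $\mathbb E|B_+-\tilde B_+|=|\Delta|R_+$ and $\mathbb E|B_\tau-\tilde B_\tau|=|\Delta|R_\tau$. This settles the constant comparisons, for which (9) reduces to $L-\tilde L$ or $U-\tilde U$.

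For the oracle, it shows that the last two terms of (9) contribute at most $|\Delta|(R_++R_\tau)$. The two braces are the nonnegative regrets $r(p,U)$ and $r(q,L)$. Since $p-\hat\pi_1=\hat\pi_0-q\ge0$,
$$\begin{aligned}
r(p,U)+r(q,L)&=r(\hat\pi_1,U)+r(\hat\pi_0,L)-(p-\hat\pi_1)(U-L)\\
&\le r(\hat\pi_1,U)+r(\hat\pi_0,L).
\end{aligned} \tag{10}$$
Part (a), applied to the two constant comparisons, gives $R_1=\mathbb E[U^+-\hat\pi_1U]$ and $R_0=\mathbb E[L^+-\hat\pi_0L]$. So the right side of (10) has mean $R_1+R_0$, and (b) follows by the triangle inequality.

(c) The true classifiers have $\rho=0$, so $Q=\tilde Q$ almost surely by (b). Substituting into (7) gives the first equality, and conditioning on $X$ gives the second. ∎

**Proof of Theorem 4.1.** Let $g=\hat\pi-\pi^*$. This is a function of $X$ with $|g|\le1$, and $P_n(gS)\ge0$ by the choice of $\hat\pi$. By (7), the excess loss is
$$\begin{aligned}
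-P(gQ)&\le(P_n-P)(gS)+P\{g(S-Q)\}\\
&\le\sup_{\pi\in\Pi}(P_n-P)\{(\pi-\pi^*)S\}+\mathbb E\big|\mathbb E[S\mid X]-\tilde Q\big|+\mathbb E|\tilde Q-Q|.
\end{aligned} \tag{11}$$
The last term is at most $\rho$ by Theorem 3.1(b).

For the middle term, (4) and (5) show that $|\hat c_1|,|\hat c_0|,|\hat c_*|\le K$. The weight $\hat\gamma_w$ vanishes unless $D=w$, while $\mathbb E[Y\mid X,D=w]=m_w$ and $\mathbb E[\gamma_w\mid X]=1$. Therefore
$$\mathbb E[\hat\Gamma_w\mid X]-m_w=(\hat m_w-m_w)\,\mathbb E[\gamma_w-\hat\gamma_w\mid X].$$
By Cauchy–Schwarz, the middle term is at most $K\sum_w\|\hat\gamma_w-\gamma_w\|_2\|\hat m_w-m_w\|_2$.

For the first term, Assumption 2 gives $0\le\hat\gamma_w\le1/\eta$ and $|\hat m_w|\le2$. Hence $|\hat\Gamma_w|=|\hat\gamma_wY+(1-\hat\gamma_w)\hat m_w|\le3/\eta$, and so $|S|\le K(6+\eta)/\eta$. Applying Lemma B.1 below to the first term of (11) gives (8). ∎

### B.2 Auxiliary lemma

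The remaining step is the standard Rademacher bound, which has nothing specific to this problem. We derive it from two textbook inequalities.

- *Bounded differences* (McDiarmid, 1989). Suppose a function $Z$ of $n$ independent variables changes by at most $a$ when any one of them is changed. Then $\Pr(Z>\mathbb EZ+s)\le\exp\{-2s^2/(na^2)\}$ for $s\ge0$.
- *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For i.i.d. observations $O_i$ and a class of bounded functions $f$, we have $\mathbb E\sup_f|(P_n-P)f|\le2\,\mathbb E\sup_f|n^{-1}\sum_i\varepsilon_if(O_i)|$.

**Lemma B.1.** Let $S$ be a fixed function of $(X,D,Y)$ with $|S|\le M$, and let $\pi^*$ be a fixed policy. With probability at least $1-e^{-t^2/2}$,
$$Z:=\sup_{\pi\in\Pi}(P_n-P)\{(\pi-\pi^*)S\}\le M\Big(2\mathcal R_n(\Pi)+\frac t{\sqrt n}\Big).$$

**Proof.** Changing one observation changes $Z$ by at most $2M/n$. So $Z\le\mathbb EZ+Mt/\sqrt n$ with the stated probability. Since $(P_n-P)(\pi^*S)$ has mean zero, symmetrization gives $\mathbb EZ\le2\,\mathbb E\,F(S_1,\dots,S_n)$, where
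$$F(s)=\mathbb E_\varepsilon\sup_{\pi\in\Pi}\Big|\frac1n\sum_i\varepsilon_is_i\pi(X_i)\Big|.$$
We finish with the usual contraction argument (Ledoux and Talagrand, 1991, Theorem 4.4). For fixed $X_1,\dots,X_n$, the function $F$ is convex, so its maximum on $[-M,M]^n$ is attained at a vertex. All vertices give the same value because the $\varepsilon_i$ are independent and symmetric. Hence $\mathbb EZ\le2\,\mathbb E\,F(M,\dots,M)=2M\mathcal R_n(\Pi)$. ∎
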